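# MINIMUM SPANNING TREES IN INFINITE GRAPHS: CONVERGENCE BY ONE EDGE EXCHANGE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider minimum-cost spanning trees (MSTs) in connected, locally finite graphs with absolutely summable edge costs. Ryan, Smith, and Epelman proved that if such a graph has an MST, then the costs of the MSTs of its finite *layers* converge to the optimal cost. We give a simpler proof, consisting of one edge exchange and one tail estimate. The exchange shows that the part of an infinite MST lying in a layer is contained in some MST of that layer. Costs may be negative or tied. The same exchange shows that if the infinite MST is unique, then the MSTs of the layers converge to it edge by edge, without the *finite cycle* (FC) property previously assumed. We also deduce convergence of costs when the infimum is not attained, and prove without compactness that the FC property guarantees an MST.

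**Key words.** minimum spanning trees, infinite graphs, layered greedy algorithm, edge exchange

**MSC codes.** 90C27, 90C35, 05C63

## 1. Introduction.

A minimum-cost spanning tree (MST) of a finite connected graph can be built greedily. In an infinite graph, a greedy procedure may never reach some of the nodes, and there may be no MST to find. Ryan, Smith, and Epelman [7] therefore proposed the *layered greedy algorithm*, which computes an MST $T^n$ of the ball $G_n$ of radius $n$ about a root node, for $n=1,2,\dots$. Their main theorem [7, Theorem 3.3] concerns connected, locally finite graphs $G$ with absolutely summable edge costs, which is also our setting throughout. It states that if $G$ has an MST $T^\star$, then the cost of $T^n$ converges to the cost of $T^\star$.

The proof in [7], which is the only one we know of, bounds the cost of $T^n$ from two sides by two constructions. For the upper bound, the restriction of $T^\star$ to $G_n$ is completed as cheaply as possible to a spanning tree of $G_n$, and the added edges are controlled by a second layer index. For the lower bound, $T^n$ is extended to a spanning tree of $G$, using spanning trees of the components outside $G_n$.

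Our observation is that the first construction loses nothing: *the restriction of $T^\star$ to $G_n$ is contained in an MST of $G_n$* (Lemma 3.1). In other words, inequality (3.1) of [7] is an equality. This MST has the same cost as $T^n$, and it agrees with $T^\star$ on any given edge once $n$ is large. The theorem follows at once (Theorem 3.2). The proof constructs no infinite tree and needs neither a separate lower bound nor a second layer index.

Three further questions then have short answers.

(Q1) *What happens if there is no MST?* The costs of the iterates still converge to the infimum (Corollary 3.3).

(Q2) *Does existence require a topological argument?* An MST exists if each edge lies in only finitely many cycles, a condition called the finite cycle (FC) property. This is proved in [7, Theorem 5.5] with the theorems of Tychonoff and Weierstrass. We note that the problem simply splits into independent finite problems (Theorem 4.2).

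(Q3) *When do the trees themselves converge?* By [7, Theorem 6.1], they do if the MST is unique and the FC property holds. Our exchange shows that uniqueness is enough (Theorem 5.1).

**Related work.** The exchange we use is the textbook one behind the cut optimality condition for finite graphs [1, Theorem 13.1]. Ivanov and Tuzhilin [4, Theorem 1] combine this exchange with a tail estimate to characterize MSTs of infinite metric spaces. Theirs is the closest argument we know of, although it compares two trees on the same infinite node set. The cut condition also appears in [7, Proposition 6.2], where it is used for uniqueness. We apply the exchange to one tree spanning $G$ and another spanning only a layer.

For finite graphs, it is well known that an MST edge remains an MST edge in a connected subgraph containing it; see the monotonicity principle in Lyons, Peres, and Schramm [5, Proposition 2.2]. Lemma 3.1 is this principle for an infinite graph with ties allowed, and our contribution is its use in proving the convergence theorems of [7]. For distinct costs, the MSTs of the layers are known to converge to the free minimal spanning forest [5, Proposition 3.1], an object also studied by Alexander [2]. That statement does not compare the forest with spanning trees of $G$. With ties, the limit can be disconnected even when an MST exists (Example 1). Finally, Ryan and Smith [6] treat *maximum* spanning trees with positive summable weights, for which an extension of Prim's algorithm succeeds.

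**Organization of the paper.** Section 2 fixes notation. Section 3 contains the whole proof of the main theorem and answers (Q1). Sections 4 and 5 answer (Q2) and (Q3), and Section 6 has closing remarks. No result of [7] is used in any proof.

## 2. The minimum spanning tree problem.

**2.1. Basic definitions.** Throughout, $G=(\mathcal V,\mathcal E)$ is a simple undirected graph with countably many nodes and edge costs $c:\mathcal E\to\mathbb R$. We work under the two hypotheses of [7].

ASSUMPTION 1. *$G$ is connected, and each of its nodes has finite degree.* ◁

ASSUMPTION 2. *The costs are absolutely summable: $\sum_{e\in\mathcal E}|c(e)|<\infty$.* ◁

Paths and cycles are finite. A *tree* is a connected graph without cycles, and a *spanning tree* of a graph is a subtree containing all of its nodes. We identify subgraphs with their edge sets, and write $T-e+f$ for $(T\setminus\{e\})\cup\{f\}$.

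We use two elementary properties of trees, finite or infinite. Any two nodes of a tree are joined by exactly one path. Deleting an edge of a tree leaves two components, and adding any edge between these components gives a tree again.

Fix a *root* $r\in\mathcal V$. For $n\ge1$, the *layer* $G_n=(L_n,\mathcal E_n)$ is the subgraph induced by the nodes at most $n$ edges away from $r$. By Assumption 1, each layer is finite and connected, and

$$\mathcal E_1\subseteq\mathcal E_2\subseteq\cdots,\qquad \bigcup_{n\ge1}\mathcal E_n=\mathcal E. \tag{2.1}$$

**2.2. Formal statement of the problem.** By Assumption 2, every $H\subseteq\mathcal E$ has a finite cost $c(H):=\sum_{e\in H}c(e)$. The optimal value is

$$c^\star:=\inf\{c(T)\mid T\text{ is a spanning tree of }G\}. \tag{P}$$

An *MST of $G$* is a spanning tree of cost $c^\star$. MSTs of $G_n$ are defined in the same way. They always exist because $G_n$ is finite and connected.

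## 3. The layered greedy algorithm.

The algorithm of [7] solves the problem on each layer in turn.

> **Algorithm 3.1** Layered greedy algorithm
>
> 1: **Input:** A graph $G$ satisfying Assumption 1, a root $r$, and costs $c$.
>
> 2: **for** $n=1,2,\dots$ **do** compute an MST $T^n$ of $G_n$.

In [7], Step 2 is carried out by Prim's algorithm with arbitrary tie-breaking. Our results hold for every choice of the MSTs $T^n$.

**3.1. The edge exchange.** We need only one preliminary result.

LEMMA 3.1. *Let $G$ be connected and locally finite (Assumption 1), with absolutely summable costs (Assumption 2), and let $T^\star$ be an MST of $G$. For each $n$, some MST $M^n$ of $G_n$ contains $T^\star\cap\mathcal E_n$.*

*Proof.* Choose an MST $M$ of $G_n$ with as many edges in $T^\star$ as possible, and suppose that some $e\in T^\star\cap\mathcal E_n$ is not in $M$. The path in $M$ between the ends of $e$ has an edge $f\ne e$ joining the two components of $T^\star-e$. The only edge of $T^\star$ joining these components is $e$, so $f\notin T^\star$.

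Since $T^\star-e+f$ is a spanning tree of $G$, the optimality of $T^\star$ gives

$$c(e)\le c(f). \tag{3.1}$$

Since $f$ lies on the path in $M$ between the ends of $e$, the set $M-f+e$ is a spanning tree of $G_n$. It costs no more than $M$ and has one more edge in $T^\star$, contradicting the choice of $M$. ∎

**3.2. Convergence in objective value.** The following is [7, Theorem 3.3].

THEOREM 3.2. *Let $G$ be connected and locally finite (Assumption 1), with absolutely summable costs (Assumption 2). If $G$ has an MST, then the iterates of the layered greedy algorithm satisfy $c(T^n)\to c^\star$.*

*Proof.* Let $T^\star$ be an MST of $G$, and take $M^n$ from Lemma 3.1. For $e\in\mathcal E$, let $P_e$ be the path in $T^\star$ between the ends of $e$. If $P_e\subseteq\mathcal E_n$, then $P_e$ is also the path in $M^n$ between the ends of $e$. Each of the two trees then contains $e$ exactly when $P_e=\{e\}$. Hence

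$$e\in M^n\iff e\in T^\star\qquad\text{whenever }P_e\subseteq\mathcal E_n. \tag{3.2}$$

All MSTs of $G_n$ have the same cost, so

$$|c(T^n)-c^\star|=|c(M^n)-c(T^\star)|\le\sum_{e\,:\,P_e\not\subseteq\mathcal E_n}|c(e)|. \tag{3.3}$$

Each $P_e$ is finite, so by (2.1) the index set of this sum decreases to the empty set as $n\to\infty$. By Assumption 2, the sum tends to $0$. ∎

This completes the proof of the main theorem. The next example shows why we compare $T^\star$ with $M^n$ rather than with the iterate $T^n$.

EXAMPLE 1. Let $\mathcal V=\{0,1,2,\dots\}$ and $r=0$. For each $k\ge1$, include the edges $a_k=\{k-1,k\}$ and $b_k=\{k-1,k+1\}$, both of cost $2^{-k}$. Then $L_n=\{0,\dots,2n\}$.

A spanning tree of $G$, or of $G_n$ with $2n\ge k$, has at least $k$ edges meeting $\{0,\dots,k-1\}$. Its $k$th most expensive edge therefore costs at least $2^{-k}$. It follows that $T^\star=\{a_1,a_2,\dots\}$ is an MST of $G$, of cost $1$, and that

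$$T^n=\{b_1,\dots,b_{2n-1},a_{2n}\}\qquad\text{and}\qquad M^n=\{a_1,\dots,a_{2n}\}$$

are both MSTs of $G_n$, of cost $1-4^{-n}$. Prim's algorithm returns $T^n$ if it prefers $b_k$ to $a_k$. These iterates converge edge by edge to $\{b_1,b_2,\dots\}$, which is disconnected. The equally cheap trees $M^n$ converge to $T^\star$. ◁

REMARK 1. The proofs above use only that the $G_n$ are finite connected subgraphs satisfying (2.1). They apply to any such sequence in a countable connected graph with absolutely summable costs, even if some degrees are infinite. ◁

**3.3. Graphs without an MST.** The existence hypothesis can be removed by truncating the costs. This answers (Q1).

COROLLARY 3.3. *Under Assumptions 1 and 2, $c(T^n)\to c^\star$ whether or not the infimum in* (P) *is attained.*

*Proof.* Joining each node other than $r$ to one neighbor closer to $r$ gives a spanning tree, so $c^\star$ is finite. Given $\epsilon>0$, choose a finite set $A\subseteq\mathcal E$ with $\sum_{e\notin A}|c(e)|<\epsilon$. Let $c'$ equal $c$ on $A$ and $0$ elsewhere. Under $c'$, the costs of spanning trees take only finitely many values. Thus $G$ has an MST for $c'$, and Theorem 3.2 applies to $c'$.

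Replacing $c$ by $c'$ changes the cost of every edge set by less than $\epsilon$. It therefore changes the optimal values on $G$ and on each $G_n$ by at most $\epsilon$. Hence $\limsup_n|c(T^n)-c^\star|\le2\epsilon$, and $\epsilon$ was arbitrary. ∎

## 4. Existence of a minimum spanning tree.

We turn to (Q2) and the sufficient condition introduced in [7].

ASSUMPTION 3 (FC property). *No edge of $G$ lies in infinitely many cycles.* ◁

For edges $e$ and $f$, write $e\sim f$ if $e=f$ or some cycle contains both. The following fact is classical (see [3, Section 3.1]), and we include its proof.

LEMMA 4.1. *The relation $\sim$ is an equivalence relation on $\mathcal E$.*

*Proof.* Only transitivity needs checking. Let a cycle $C$ contain $e$ and $f$, and let a cycle $C'$ contain $f$ and $g$. We may assume $g\notin C$. From each end of $g$, follow $C'$ away from $g$ up to the first node of $C$, which may be that end itself. The two nodes reached, $x$ and $y$, are distinct because the path $C'-g$ contains both ends of $f$. We obtain a path from $x$ to $y$ through $g$ that meets $C$ only in $x$ and $y$. Together with the arc of $C$ from $x$ to $y$ containing $e$, it forms a cycle through $e$ and $g$. ∎

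We call the equivalence classes *blocks*. They give a direct proof of [7, Theorem 5.5].

THEOREM 4.2. *Let $G$ be connected and locally finite (Assumption 1), with absolutely summable costs (Assumption 2) and the FC property (Assumption 3). Then $G$ has an MST.*

*Proof.* The block of an edge $e$ consists of $e$ and the edges of the cycles through $e$, so it is finite. The spanning trees of a connected graph are its maximal acyclic edge sets. Since each cycle lies in a single block, a set $T\subseteq\mathcal E$ is a spanning tree exactly when $T\cap B$ is a maximal acyclic subset of $B$ for every block $B$.

In each block $B$, choose a cheapest maximal acyclic subset $T_B$. The union $T^\star$ of these sets is a spanning tree. Assumption 2 allows us to sum block by block, so every spanning tree $T$ satisfies

$$c(T)=\sum_B c(T\cap B)\ge\sum_B c(T_B)=c(T^\star).\qquad∎$$

## 5. Solution convergence.

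We say that $T^n$ *converges* to $T\subseteq\mathcal E$ if, for each edge $e$ and all sufficiently large $n$ (depending on $e$), we have $e\in T^n$ exactly when $e\in T$. This is convergence in the product discrete topology of [7].

Example 1 shows that the iterates need not converge to an MST. They do when inequality (3.1) is forced to be strict. The next result contains [7, Theorem 6.1] and answers (Q3).

THEOREM 5.1. *Let $G$ be connected and locally finite (Assumption 1), with absolutely summable costs (Assumption 2), and let $T^\star$ be an MST of $G$. Suppose that either*

*(i) $T^\star$ is the only MST of $G$, or*

*(ii) the edge costs are distinct.*

*Then $T^\star\cap\mathcal E_n\subseteq T^n$ for every $n$, and $T^n$ converges to $T^\star$. In particular, (ii) implies (i).*

*Proof.* Suppose that some $e\in T^\star\cap\mathcal E_n$ is not in $T^n$. Choose $f$ as in the proof of Lemma 3.1, with $T^n$ in place of $M$. Inequality (3.1) is now strict: in case (i) because $T^\star-e+f$ is not an MST, and in case (ii) because $e\ne f$. Then $T^n-f+e$ is a spanning tree of $G_n$ cheaper than $T^n$, which is impossible.

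We may therefore take $M^n=T^n$ in (3.2). Each $P_e$ lies in $\mathcal E_n$ for all large $n$, so $T^n$ converges to $T^\star$. In case (ii), this reasoning applies to every MST of $G$. A sequence has at most one limit, so the MST is unique. ∎

Theorems 4.2 and 5.1 together recover the other principal conclusion of [7]: under Assumptions 1–3 and distinct costs, $G$ has exactly one MST and the iterates converge to it.

REMARK 2. Under the hypotheses of Theorem 5.1, the proof also shows when edges lock in. An edge of $T^\star$ is selected in the first layer that contains it and is never dropped. Any other edge $e$ is permanently excluded once the layer contains $P_e$. The latter time depends on $T^\star$, as does the bound (3.3), so neither gives a stopping rule. ◁

## 6. Conclusion.

In a connected, locally finite graph with absolutely summable costs, the restriction of any MST to a layer extends to an MST of that layer. This fact, proved by one exchange, accounts for both convergence theorems of [7]. With a tail estimate it gives convergence in objective value. When the MST is unique, the exchange is strict and gives convergence of the iterates. The FC property is used only for existence, where its role is to make every block finite.
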